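\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Type I Error in Privacy-aware Distributed Hypothesis Testing: A Scaling Law and a Channel Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer describes a finite-alphabet memoryless source to a detector, which tests between two joint distributions of that source and its own. A private sequence is to be protected from the detector under both hypotheses. Privacy is measured by equivocation or by distortion with causal disclosure. The trade-off between communication, type II error exponent and leakage is known to depend on the allowed type I error probability $\epsilon$. We determine this dependence for every pair of hypotheses when the link is noiseless or, more generally, a discrete memoryless channel with a zero transition probability to a reachable output. The region at level $\epsilon$ is the vanishing-error region with both leakage rates multiplied by $1-\epsilon$. In particular, the Ahlswede--Csisz\'ar strong converse holds without its positivity assumption on the alternative. The condition on the channel is sharp: over every channel of positive capacity with no zero, the strong converse fails for some pair of hypotheses, even without a privacy constraint. In an example over the binary symmetric channel we compute the optimal exponent, which has infinitely many jumps as a function of $\epsilon$. For testing against conditional independence, the scaling law holds over every channel of positive capacity, and it gives a single-letter region for every $\epsilon$ when privacy is required only under the null hypothesis.
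\end{abstract}

\section{Introduction}

A user who describes her data to a remote service, so that the service can run a statistical test, pays twice: in communication and in privacy. What she gets in return is measured by the two error probabilities of the test. In the usual formulation the type I error probability is held below a level $\epsilon$, and the type II error probability decays exponentially in the number of samples. For a centralized test, the best exponent does not depend on $\epsilon$. This property, the \emph{strong converse}, is what allows a single number to describe a testing problem.

Sreekumar, Cohen and G\"und\"uz \cite{SCG} studied distributed hypothesis testing (DHT) in which a private sequence must be hidden from the detector, and found that the strong converse fails. The observer may stay silent with probability $\epsilon$, which lowers the average leakage and leaves the exponent intact. Their observation raises three questions. Is silence the only way to profit from a positive $\epsilon$? Is the privacy constraint really the cause of the failure, given that the strong converse without privacy has been proved only under a positivity assumption? And what happens over a noisy channel, the extension proposed at the end of \cite{SCG}?

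In this paper, we show that over a noiseless link the first two answers are yes, for every pair of hypotheses. Among noisy channels of positive capacity, the same is true precisely for those that have a zero transition probability. The proofs transform one code into another, so they need no formula for the optimal exponent.

\subsection{Background}

DHT under a rate constraint was introduced by Ahlswede and Csisz\'ar \cite{AC}. Achievable exponents for general hypotheses are given in \cite{AC,Han,SHA}. Single-letter characterizations are known in special cases, including testing against independence \cite{AC}, testing against conditional independence (TACI) \cite{RW}, and testing against dependence \cite{WW}.

The strong converse in \cite{AC} uses the blowing-up lemma. It assumes that, under the alternative, every detector symbol has positive probability given every observer symbol. The zero-rate strong converse of Shalaby and Papamarcou \cite{SP} also assumes a positive alternative; see \cite{SHCB} for a recent account. These assumptions exclude simple situations, such as a nonconstant function of the observer's symbol that is also seen by the detector. Later strong converses based on a change of measure \cite{TW,CZT,HWS} treat problems that have a single-letter solution, such as testing against independence.

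DHT over a discrete memoryless channel (DMC) is studied in \cite{SG,SWuep}, and a strong converse for testing against independence over a DMC is proved in \cite{SGsc}. Bounhar, Sarkiss and Wigger \cite{BSW} consider a sublinear number of channel uses. They show that a channel with a zero then yields the same exponent as a noiseless link, while a channel without one is of no help. The same two classes of channels appear in our results, for a linear number of uses and a different property.

When privacy is enforced by a memoryless mechanism, the strong converse for testing against independence survives \cite{Gilani}. In \cite{SCG}, privacy is instead a constraint on the whole code, expressed through equivocation or through distortion with causal disclosure \cite{SC}. The closest result to ours is that of Faour, Hamad, Sarkiss and Wigger \cite{Faour}. They treat testing against independence over a noiseless link, with constraints on an eavesdropper's equivocation about the observer's source, and prove that staying silent with probability $\epsilon$ is optimal. A factor $1-\epsilon$ also arises in testing against independence under a constraint on the expected rate \cite{SWvl}.

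\subsection*{Main Contributions}

All alphabets are finite, the sources and the channel are memoryless, and communication is one-way. Our contributions are the following.
\begin{enumerate}[(i)]
\item For a noiseless link or a DMC with a zero, and for arbitrary hypotheses, a type I error level $\epsilon$ multiplies the two leakage rates by $1-\epsilon$ and has no other effect (Theorem~\ref{thm:scale}). This covers both privacy measures of \cite{SCG}. It implies the strong converse for all hypotheses, both without a privacy constraint and at zero leakage rate (Corollary~\ref{cor:sc}).
\item A DMC of positive capacity has the strong converse property for all pairs of hypotheses if and only if it has a zero. If the null has full support and the hypotheses have the same marginals, the strong converse without privacy fails exactly when the alternative has a zero and the channel has none (Theorem~\ref{thm:dich}).
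\item For TACI over any DMC of positive capacity, with privacy required under the null only, we give a single-letter region for every $\epsilon$ (Proposition~\ref{prop:taci}).
\item For testing independence against equality of uniform bits over a binary symmetric channel, we find the optimal exponent for every $\epsilon$ (Proposition~\ref{prop:stairs}). It has a jump at each of $\frac12,\frac14,\frac16,\dots$.
\end{enumerate}

Section~\ref{sec:prelim} describes the model and the tools, and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:special} treats special cases, and Section~\ref{sec:counter} contains the counterexamples. Section~\ref{sec:concl} lists what remains open. The lemmas and Theorem~\ref{thm:scale} are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms are natural, and $[k]:=\{1,\dots,k\}$. We write $P^n$ for the $n$-fold product of a distribution $P$, $D(\cdot\|\cdot)$ for relative entropy, and $\|P-Q\|:=\frac12\sum_a|P(a)-Q(a)|$ for total variation. The notation $P\ll Q$ means that $P(a)=0$ whenever $Q(a)=0$. A distribution or channel is \emph{positive} if all its entries are positive; otherwise it \emph{has a zero}. Hamming distance is denoted by $d_H$.

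\subsection{Problem Formulation}\label{sec:model}

The triples $(S_i,U_i,V_i)$ are independent and identically distributed (i.i.d.), with law $P_{SUV}$ under the null hypothesis $H_0$ and law $Q_{SUV}$ under the alternative $H_1$. The observer sees $U^n$, the detector sees $V^n$, and $S^n$ is private. The test is a TACI if $V=(Y,Z)$ and $Q_{UYZ}=P_{UZ}P_{Y|Z}$.

The two parties are connected by a DMC $\Gamma(b|x)$, $x\in\mathcal X$, $b\in\mathcal B$, of capacity $C$. Output letters that no input can produce are removed from $\mathcal B$. Thus $\Gamma$ has a zero if and only if
\begin{equation}\label{eq:zero}
\Gamma(b^*|x_0)=0<\Gamma(b^*|x_1)\quad\text{for some }x_0,x_1,b^*.
\end{equation}

A code of length $n$ consists of a number $m=m_n$ of channel uses, a stochastic encoder $f_n(x^m|u^n)$, and an acceptance region $\A_n\subseteq\mathcal V^n\times\mathcal B^m$ for $H_0$. With $B^m$ the channel output, the type I and type II error probabilities are
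\[
\alpha_n:=\Prob_P\big((V^n,B^m)\notin\A_n\big),\qquad
\beta_n:=\Prob_Q\big((V^n,B^m)\in\A_n\big).
\]
Randomized detectors need not be considered. Accepting whenever a randomized detector would accept with probability at least $1/n$ increases $\alpha_n$ by at most $1/n$, and $\beta_n$ by a factor of at most $n$.

We treat the two privacy measures together. Fix a nonnegative, concave and continuous function $\psi$ on the distributions over $\mathcal S$, with maximum $\psi_{\max}$. For a random variable $O$, put
\[
\psi(S|O):=\E\big[\psi(P_{S|O})\big],\qquad
\Phi(S^n|O):=\sum_{i=1}^n\psi(S_i|O,S^{i-1}),
\]
where $P_{S|O}$ is the random posterior distribution. If $\psi$ is the entropy, then $\Phi(S^n|O)$ is the equivocation $H(S^n|O)$. If $\psi(p)=\min_{\hat s}\sum_s p(s)d(s,\hat s)$ for a bounded distortion measure $d\ge0$, then $\Phi(S^n|O)$ is the least expected total distortion when $S^{i-1}$ is disclosed before $S_i$ is estimated. The leakages under the two hypotheses are
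\[
L_{0,n}:=n\psi_P(S|V)-\Phi_P(S^n|V^n,B^m),\qquad
L_{1,n}:=n\psi_Q(S|V)-\Phi_Q(S^n|V^n,B^m),
\]
where the subscript indicates the underlying law. By concavity, additional conditioning cannot increase $\psi(\cdot|\cdot)$, so $0\le L_{j,n}\le n\psi_{\max}$.

\begin{definition}\label{def:region}
For $\epsilon\in[0,1)$, the region $\Reg(\epsilon)$ consists of all $(\tau,\kappa,\ell_0,\ell_1)\in[0,\infty)^4$ for which some sequence of codes satisfies
\[
\limsup_n\frac{m_n}{n}\le\tau,\quad
\limsup_n\alpha_n\le\epsilon,\quad
\liminf_n\frac{-\log\beta_n}{n}\ge\kappa,\quad
\limsup_n\frac{L_{j,n}}{n}\le\ell_j,\ \ j=0,1.
\]
The supremum of the achievable $\kappa$, possibly infinite, is denoted by $\kappa^*(\tau,\ell_0,\ell_1,\epsilon)$. When there is no privacy constraint, that is, $\ell_0=\ell_1=\psi_{\max}$, we write $\kappa^*(\tau,\epsilon)$.
\end{definition}

A noiseless link of rate $R$ is the identity channel on $\{0,1\}$ with $\tau=R/\log2$. This channel has a zero.

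The regions have the following \emph{closure property}: if $t_k\in\Reg(\epsilon_k)$, $t_k\to t$ and $\epsilon_k\to\epsilon<1$, then $t\in\Reg(\epsilon)$. To see this, use the $k$th sequence of codes for $n_k\le n<n_{k+1}$, with $n_k$ growing fast enough. In particular, $\kappa^*(\tau,0)=\lim_{\epsilon\downarrow0}\kappa^*(\tau,\epsilon)$.

\subsection{Relation to Previous Work}

The regions of \cite{SCG} concern a noiseless link, and are stated in terms of the privacy levels $\psi_P(S|V)-\ell_0$ and $\psi_Q(S|V)-\ell_1$. There, $\alpha_n\le\epsilon$ is imposed at finite $n$, the privacy constraints are not normalized, and a closure is taken. In our coordinates, the resulting region contains $\Reg(\epsilon')$ for every $\epsilon'<\epsilon$ and is contained in $\Reg(\epsilon)$. Its limit as $\epsilon\downarrow0$ is therefore $\Reg(0)$, and by Theorem~\ref{thm:scale} below it equals $\Reg(\epsilon)$ for each $\epsilon\in(0,1)$.

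Three obstacles separate our setting from those of \cite{AC} and \cite{Faour}. First, no single-letter description of $\Reg(0)$ is available, so the converse has to construct a code with vanishing type I error from an arbitrary code. Second, the blowing-up lemma enlarges the acceptance region to a Hamming neighborhood. When $Q_{UV}$ or $\Gamma$ has a zero, the neighborhood of a set of probability zero can have large probability, and control of $\beta_n$ is lost. Third, the given code may work for only a fraction of the source sequences. Covering the remaining ones by permuted copies of the code would change the order in which $S^n$ is disclosed, and the distortion measure depends on that order.

\subsection{Supporting Results}

The first lemma shows that side information of small entropy has little effect on privacy. Causal disclosure is essential here.

\begin{lemma}\label{lem:side}
For every $\delta>0$ there is a constant $K_\delta$, depending only on $\psi$ and $\delta$, such that all finite random variables $(S^n,O,J)$ satisfy
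\[
\sum_{i=1}^n\E\Big|\psi(P_{S_i|O,J,S^{i-1}})-\psi(P_{S_i|O,S^{i-1}})\Big|\le\delta n+K_\delta H(J).
\]
In particular, if $H(J)=o(n)$, the left side is $o(n)$ and $\Phi(S^n|O,J)=\Phi(S^n|O)-o(n)$.
\end{lemma}

The next lemma replaces permutations by deletions, which preserve order. It combines rejection sampling with the chain-rule argument of Marton \cite{Marton}. Related online tampering procedures appear in \cite{EMM}.

\begin{lemma}\label{lem:delete}
Let $U_1,U_2,\dots$ be i.i.d.\ with law $P_U$, whose positive entries are at least $p$, and let $\nu\ll P_U^n$. There is a randomized rule that reads the symbols in order and keeps or discards each one, such that the first $n$ kept indices $T_1<\dots<T_n$ satisfy
\[
(U_{T_1},\dots,U_{T_n})\sim\nu,\qquad \E[T_n-n]\le\frac1p\sqrt{\frac n2D(\nu\|P_U^n)}.
\]
\end{lemma}

The third lemma takes the place of the blowing-up lemma. Let $\mu=\mu_1\times\dots\times\mu_k$ be a product distribution on a finite product set, and let $\A$ be a subset of that set. For $\I\subseteq[k]$, define
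\[
\A^{\I}:=\big\{\omega:\ \text{some }\omega'\in\A\text{ has }\omega'_i=\omega_i\text{ for }i\notin\I\text{ and }\mu_i(\omega'_i)>0\text{ for }i\in\I\big\}.
\]
In contrast with a Hamming neighborhood, the coordinates that may change are fixed in advance, and the new letters lie in the support. Part (a) is the influential coalition argument of Kahn, Kalai and Linial \cite{KKL}, in the product-space setting of \cite{BKKKL}.

\begin{lemma}\label{lem:coalition}
Let $k\ge2$ and $0<\eta\le\frac12$, and suppose that the positive entries of each $\mu_i$ are at least $p$.
\begin{enumerate}[(a)]
\item If $\mu(\A)\ge\eta$, then $\mu(\A^{\I})\ge1-\eta$ for some $\I$ with $|\I|\le k/(c_0p\eta\log k)$. Here $c_0>0$ is an absolute constant.
\item If $\mu'$ is a product distribution with $\mu_i'(a)\ge q>0$ whenever $\mu_i(a)>0$, then $\mu'(\A^{\I})\le q^{-|\I|}\mu'(\A)$ for every $\I$.
\end{enumerate}
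\end{lemma}

To use these two lemmas, the observer must tell the detector which coordinates are involved. In an \emph{assisted code}, the encoder produces, along with $X^m$, a \emph{header} $J\in\mathcal J_n$ that reaches the detector without error. The header is part of the detector's observation, both in the test and in the leakages.

\begin{lemma}\label{lem:header}
Suppose that a sequence of assisted codes meets the conditions of Definition~\ref{def:region} for $(\tau,\kappa,\ell_0,\ell_1)$ and $\epsilon$.
\begin{enumerate}[(a)]
\item If $\Gamma$ has a zero and $\log|\mathcal J_n|=o(n)$, then $(\tau,\kappa,\ell_0,\ell_1)\in\Reg(\epsilon)$.
\item If the test is a TACI, $C>0$, and $\log|\mathcal J_n|\le nR+o(n)$ with $R\ge0$, then $(\tau+R/C,\kappa,\ell_0,\ell_1)\in\Reg(\epsilon)$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:scale}
Suppose that either
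\begin{enumerate}[(a)]
\item $\Gamma$ has a zero, as a noiseless link does, and $P_{SUV}$ and $Q_{SUV}$ are arbitrary; or
\item $C>0$ and the test is a TACI.
\end{enumerate}
Then, for every $\psi$ as in Section~\ref{sec:model} and every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:scale}
\Reg(\epsilon)=\Big\{\big(\tau,\kappa,(1-\epsilon)\ell_0,(1-\epsilon)\ell_1\big):\ (\tau,\kappa,\ell_0,\ell_1)\in\Reg(0)\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:scale}. The inclusion $\supseteq$ uses the silence strategy of \cite{SCG}. For the other inclusion, call a pair (source sequence, channel input) \emph{good} if the given detector accepts it with non-negligible probability under $H_0$. Good pairs have probability at least $1-\epsilon-o(1)$. By deleting a few samples, the observer makes its pair follow the original law conditioned on being good, and this multiplies the leakages by at most about $1/(1-\epsilon)$. It then announces $o(n)$ coordinates together with their values, and the detector is allowed to fill in its own observations there. The acceptance probability under $H_0$ then tends to one, while that under $H_1$ grows by a subexponential factor.

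\begin{cor}\label{cor:sc}
Under either assumption of Theorem~\ref{thm:scale}, the following hold for all $\tau\ge0$.
\begin{enumerate}[(a)]
\item Neither $\kappa^*(\tau,\epsilon)$ nor $\kappa^*(\tau,0,0,\epsilon)$ depends on $\epsilon\in[0,1)$. In particular, the strong converse of \cite{AC} holds for every pair of hypotheses.
\item If $\ell_0,\ell_1>0$, then $\kappa^*(\tau,\ell_0,\ell_1,\epsilon)$ is constant in $\epsilon$ if and only if $\kappa^*(\tau,\ell_0,\ell_1,0)=\kappa^*(\tau,0)$, that is, if and only if privacy costs nothing.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
By \eqref{eq:scale}, $\kappa^*(\tau,\ell_0,\ell_1,\epsilon)=\kappa^*\big(\tau,\frac{\ell_0}{1-\epsilon},\frac{\ell_1}{1-\epsilon},0\big)$. A leakage constraint of $\psi_{\max}$ or more is void, which gives (a). If $\ell_0,\ell_1>0$, the right side is nondecreasing in $\epsilon$ and equals $\kappa^*(\tau,0)$ for $\epsilon$ close to one, which gives (b).
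\end{IEEEproof}

The zero of the channel is used only to deliver a short header with no undetected errors. The second theorem shows that it cannot be dispensed with. Let
\[
D_\Gamma:=\max_{x,x'}D\big(\Gamma(\cdot|x)\,\|\,\Gamma(\cdot|x')\big).
\]
If $\Gamma$ is positive and $C>0$, then $0<D_\Gamma<\infty$.

\begin{theorem}\label{thm:dich}
Let $C>0$ and $\tau>0$.
\begin{enumerate}[(a)]
\item If $\Gamma$ has a zero, or if $Q_{UV}$ is positive, then $\kappa^*(\tau,\epsilon)=\kappa^*(\tau,0)$ for all $\epsilon\in(0,1)$.
\item Suppose that $\Gamma$ and $P_{UV}$ are positive, $Q_U=P_U$, $Q_V=P_V$, and $Q_{UV}(u_0,v_0)=0$ for some $(u_0,v_0)$. Then
\[
\kappa^*(\tau,0)<\tau D_\Gamma\le\kappa^*(\tau,\epsilon)\qquad\text{for }\ 1-P_{UV}(u_0,v_0)\le\epsilon<1.
\]
\end{enumerate}
Consequently, for a channel of positive capacity the following are equivalent: it has a zero; \eqref{eq:scale} holds for all pairs of hypotheses; the strong converse without privacy holds for all pairs of hypotheses.
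\end{theorem}

Part (a) follows from Corollary~\ref{cor:sc} and Proposition~\ref{prop:positive} below, and part (b) is proved in Section~\ref{sec:counter}. For the equivalence, the first property implies the second by Theorem~\ref{thm:scale}, and the second implies the third as in Corollary~\ref{cor:sc}. The third implies the first by part (b), applied to two uniform bits that are independent under $H_0$ and equal under $H_1$.

\section{Optimality Results for Special Cases}\label{sec:special}

\subsection{TACI over a Noisy Channel with a Privacy Constraint}

We will use the following consequence of the data processing inequality:
\begin{equation}\label{eq:weak}
(1-\alpha_n)\log\frac1{\beta_n}\le D(P_{V^nB^m}\|Q_{V^nB^m})+\log2.
\end{equation}

\begin{prop}\label{prop:taci}
Consider a TACI over a DMC with $C>0$. Let privacy be measured by equivocation or by a bounded distortion with causal disclosure. For $\epsilon\in[0,1)$, a nonnegative tuple $(\tau,\kappa,\ell_0,\psi_{\max})$ lies in $\Reg(\epsilon)$ if and only if
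\begin{align*}
\tau C&\ge I(W;U|Z),\\
\kappa&\le I(W;Y|Z),\\
\ell_0&\ge(1-\epsilon)\big[\psi(S|Y,Z)-\psi(S|W,Y,Z)\big]
\end{align*}
under some joint law $P_{SUYZ}P_{W|U}$ with $|\mathcal W|\le|\mathcal U|+2$.
\end{prop}
\begin{IEEEproof}
By Theorem~\ref{thm:scale} it suffices to take $\epsilon=0$. It is shown in \cite[Section IV-A]{SCG} that, over a noiseless link of rate $R\ge I(W;U|Z)$, the exponent $I(W;Y|Z)$ and the privacy level $\psi(S|W,Y,Z)$ under $H_0$ are achievable with vanishing type I error. Such a code is an assisted code with $m=0$, so Lemma~\ref{lem:header}(b) gives achievability.

The converse follows \cite{SCG}, with the channel output in place of the message. All information quantities below are under $H_0$. Let $W_i:=(B^m,S^{i-1},Y^{i-1},Z^{i-1},Z_{i+1}^n)$, so that $W_i-U_i-(S_i,Y_i,Z_i)$ is a Markov chain. Since the source is memoryless,
\begin{align*}
mC&\ge I(B^m;S^n,U^n,Y^n|Z^n)\ge\sum_iI(W_i;U_i|Z_i),\\
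D(P_{V^nB^m}\|Q_{V^nB^m})&=I(B^m;Y^n|Z^n)\le\sum_iI(W_i;Y_i|Z_i),\\
\Phi(S^n|V^n,B^m)&\le\sum_i\psi(S_i|W_i,Y_i,Z_i).
\end{align*}
Take $W=(W_T,T)$, with $T$ uniform on $[n]$ and independent of everything else. By the support lemma \cite{CK}, an alphabet of size $|\mathcal U|+2$ preserves $P_U$ and the three single-letter quantities. Apply \eqref{eq:weak} and pass to a convergent subsequence of the channels $P_{W|U}$.
\end{IEEEproof}

\subsection{Positive Alternatives over Positive Channels}

When neither $Q_{UV}$ nor $\Gamma$ has a zero, the blowing-up method of \cite{AC} can be applied at both terminals, and no header is needed. We use it in the following form \cite{Marton}. Consider a product distribution on $O(n)$ coordinates and a set whose probability is at least a fixed constant. Then the Hamming neighborhood of the set of radius $n^{2/3}$ has probability $1-o(1)$, uniformly over the set and the distribution.

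\begin{prop}\label{prop:positive}
If $Q_{UV}$ and $\Gamma$ are positive, then $\kappa^*(\tau,\epsilon)=\kappa^*(\tau,0)$ for all $\epsilon\in(0,1)$.
\end{prop}
\begin{IEEEproof}
We drop the superscripts on sequences. Take codes with $m=O(n)$ and $\limsup\alpha_n\le\epsilon$. Put $\eta:=(1-\epsilon)/4$ and $r:=\lceil n^{2/3}\rceil$. For $u$ with $P_U^n(u)>0$, let $\G_u$ be the set of inputs $x$ with $\Prob_P(\A_n|u,x)\ge\eta$. Let $\G$ be the set of such $u$ with $f_n(\G_u|u)\ge\eta$. Since $1-\alpha_n\le P_U^n(\G)+2\eta$, we have $P_U^n(\G)\ge\eta$ for large $n$.

Define a new encoder $f'$ as follows. If $d_H(u,\G)\le r$, let $\phi(u)$ be a nearest point of $\G$, and draw the input from $f_n(\cdot|\phi(u))$ conditioned on $\G_{\phi(u)}$. Otherwise, put $\phi(u)=u$ and use $f_n(\cdot|u)$. In both cases $f'(x|u)\le f_n(x|\phi(u))/\eta$. The new acceptance region $\A'$ is the $2r$-neighborhood of $\A_n$.

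Under $H_0$ the first case has probability $1-o(1)$. Given $u$ and $x$ in that case, the pair $(V^n,B^m)$ can be coupled with a pair generated from $(\phi(u),x)$ so that they differ in at most $r$ places. The latter pair is within distance $r$ of $\A_n$ with probability $1-o(1)$. Hence the new type I error probability vanishes.

For $(v,b)\in\A'$, let $(v',b')$ be a nearest point of $\A_n$. Let $q$ be the smallest entry of $Q_{UV}$ and $\Gamma$. Then
\[
Q_{UV}^n(u,v)f'(x|u)\Gamma^m(b|x)\le\eta^{-1}q^{-3r}\,Q_{UV}^n(\phi(u),v')f_n(x|\phi(u))\Gamma^m(b'|x).
\]
The map $(u,v,b)\mapsto(\phi(u),v',b')$ changes at most $3r$ letters, so each point has $e^{O(r\log n)}$ preimages. Summing, we find that the new type II error probability is at most $e^{o(n)}\beta_n$.
\end{IEEEproof}

\section{Counterexamples to the Strong Converse}\label{sec:counter}

Over a positive channel, the reliability of even a single bit is limited by $\tau D_\Gamma$. If a large type I error is tolerated, the observer can spend the whole block on one bit about its first sample. We show that no code with vanishing type I error does as well.

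We need a consequence of reverse hypercontractivity, due to Mossel, Oleszkiewicz and Sen \cite{MOS}; see \cite[Theorem 1.4]{HHM} for this form. Let $(U_i,U_i')$ be i.i.d.\ with a positive joint law on a finite set. For each $\theta>0$ there is $c>0$, independent of $n$, such that all $[0,1]$-valued functions $g,g'$ satisfy
\begin{equation}\label{eq:hit}
\E g(U^n)\ge\theta,\quad\E g'(U'^n)\ge\theta\quad\Longrightarrow\quad\E\big[g(U^n)g'(U'^n)\big]\ge c.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dich}(b)]
Let $(x,x')$ attain $D_\Gamma$, and let $m=\lfloor\tau n\rfloor$. The observer repeats $x$ if $U_1=u_0$, and repeats $x'$ otherwise. The detector accepts if $V_1=v_0$ and a Stein-optimal test of $\Gamma(\cdot|x)^m$ against $\Gamma(\cdot|x')^m$, with vanishing type I error, accepts. Under $H_0$, this has probability at least $P_{UV}(u_0,v_0)-o(1)$. Under $H_1$, the event $V_1=v_0$ forces $U_1\ne u_0$, so $\beta_n\le e^{-mD_\Gamma+o(n)}$. This proves the second inequality.

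For the first, take any code. Draw $(U^n,V^n)\sim P_{UV}^n$, and draw $U'^n$ from $V^n$ through $Q_{U|V}$. The pairs $(U_i,U_i')$ are i.i.d.\ with law $\sum_vP_{UV}(u,v)Q_{U|V}(u'|v)$. This law is positive, and both its marginals are $P_U$. Apply the encoder independently to $U^n$ and $U'^n$ to obtain $X^m$ and $X'^m$. Given $V^n$, these have the conditional laws of the channel input under $H_0$ and $H_1$, respectively. Since $P_V=Q_V$, joint convexity of relative entropy gives
\[
D(P_{V^nB^m}\|Q_{V^nB^m})\le\E\,D\big(\Gamma^m(\cdot|X^m)\,\|\,\Gamma^m(\cdot|X'^m)\big)\le D_\Gamma\sum_{i=1}^m\Prob(X_i\ne X_i').
\]
For each $i$, let $a$ be a most likely value of $X_i$. Apply \eqref{eq:hit} with $g(u^n)=g'(u^n)=\Prob(X_i=a|U^n=u^n)$ and $\theta=1/|\mathcal X|$. This gives $\Prob(X_i=X_i')\ge c$, with $c>0$ independent of $i$, $n$ and the code. By \eqref{eq:weak}, $\kappa^*(\tau,0)\le(1-c)\tau D_\Gamma$.
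\end{IEEEproof}

The encoder in this proof uses two codewords, so its leakages are $o(n)$ by Lemma~\ref{lem:side}. The strong converse therefore fails at $\ell_0=\ell_1=0$ as well. In the simplest instance, the dependence on $\epsilon$ can be found exactly.

\begin{prop}\label{prop:stairs}
Let $U$ and $V$ be uniform bits, independent under $H_0$ and equal under $H_1$. Let $\Gamma$ be the binary symmetric channel with crossover probability $\rho\in(0,\frac12)$, so that $D_\Gamma=(1-2\rho)\log\frac{1-\rho}{\rho}$. For $\tau>0$ and $\epsilon\in(0,1)$,
\[
\kappa^*(\tau,\epsilon)=\frac{j}{2j-1}\,\tau D_\Gamma,\qquad\text{where } j=\Big\lceil\frac1{2\epsilon}\Big\rceil.
\]
\end{prop}

Thus the exponent takes the values $1,\frac23,\frac35,\dots$ times $\tau D_\Gamma$ as $\epsilon$ decreases, and tends to $\frac12\tau D_\Gamma$. These fractions are those of the Plotkin bound \cite{Plotkin}.

\begin{IEEEproof}
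Put $\delta:=j/(2j-1)$. For words $x,x'\in\{0,1\}^m$ with $m=O(n)$, consider the log-likelihood ratio
\[
\lambda_{x,x'}:=\log\frac{\Gamma^m(B^m|x)}{\Gamma^m(B^m|x')}.
\]
When $x$ is sent, it has mean $d_H(x,x')D_\Gamma$ and variance $O(n)$.

\emph{Achievability:} Let $m=\lfloor\tau n\rfloor$. Form a $2j\times m$ matrix whose columns run through all binary vectors of weight $j$, as evenly as possible. Its rows $x(1),\dots,x(2j)$ have pairwise distances $\delta m+O(1)$. Let $h:\{0,1\}^n\to[2j]$ have classes of nearly equal size. The observer sends $x(h(U^n))$. Fix $\kappa<\delta\tau D_\Gamma$. With $l=h(V^n)$, the detector accepts if $\lambda_{x(l'),x(l)}\ge n\kappa$ for some $l'\ne l$.

Under $H_1$ the word $x(l)$ is sent, so Markov's inequality gives $\beta_n\le2je^{-n\kappa}$. Under $H_0$, we have $h(U^n)\ne l$ with probability tending to $1-\frac1{2j}\ge1-\epsilon$. On that event the detector accepts with probability $1-o(1)$, by Chebyshev's inequality.

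\emph{Converse:} Suppose that an exponent $\kappa>\delta\tau D_\Gamma$ is achieved, and fix $\theta\in(\delta\tau D_\Gamma,\kappa)$. Let $\A_v$ be the set of channel outputs accepted when $V^n=v$. If $d_H(x,x')\le\delta m$, splitting according to whether $\lambda_{x,x'}\le n\theta$ gives
\[
\Gamma^m(\A_v|x)\le e^{n\theta}\,\Gamma^m(\A_v|x')+o(1),
\]
uniformly in $v$, $x$ and $x'$. Under $H_0$, draw $X\sim f_n(\cdot|U^n)$ and $X'\sim f_n(\cdot|V^n)$ independently. Then $X$ and $X'$ are i.i.d., $\E\,\Gamma^m(\A_{V^n}|X)=1-\alpha_n$, and $\E\,\Gamma^m(\A_{V^n}|X')=\beta_n$. Since $e^{n\theta}\beta_n\to0$,
\begin{equation}\label{eq:far}
1-\epsilon\le\Prob\big(d_H(X,X')>\delta m\big)+o(1).
\end{equation}
If $j=1$, the probability on the right is zero, a contradiction.

Let $j\ge2$, and join two words by an edge if their distance exceeds $\delta m$. Among $2j-1$ words, each coordinate separates at most $j(j-1)$ of the $(2j-1)(j-1)$ pairs, so the average distance is at most $\delta m$. Hence every clique has at most $2j-2$ vertices. The Motzkin--Straus theorem \cite{MS} states that two i.i.d.\ vertices of a graph with clique number $w$ are adjacent with probability at most $1-1/w$. So \eqref{eq:far} yields $\epsilon\ge1/(2j-2)$, which contradicts $j-1<1/(2\epsilon)$.
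\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

Over a noiseless link or any DMC with a zero, a type I error level $\epsilon$ multiplies the leakage rates by $1-\epsilon$ and changes nothing else. The failure of the strong converse found in \cite{SCG} is therefore the only one that occurs over these channels. Over positive channels there is a second cause of failure, unrelated to privacy.

Theorem~\ref{thm:scale} reduces every $\Reg(\epsilon)$ to $\Reg(0)$, but does not evaluate $\Reg(0)$ for general hypotheses. Our method also does not show that, above the optimal exponent, the probability of accepting under $H_0$ decays exponentially. For positive channels, the dependence of the leakages on $\epsilon$ remains open beyond TACI. So does the strong converse for the pairs not covered by Theorems~\ref{thm:scale} and~\ref{thm:dich}, for example general pairs with $P_{UV}\ll Q_{UV}$ in which $Q_{UV}$ has a zero.

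\appendices

\section{Proof of Lemma~\ref{lem:side}}

By uniform continuity, there is $r>0$ such that $|\psi(p)-\psi(p')|\le\delta$ whenever $\|p-p'\|\le r$. If $\|p-p'\|>r$, Pinsker's inequality gives $D(p\|p')\ge2r^2$. Hence, with $K_\delta:=\psi_{\max}/(2r^2)$,
\[
|\psi(p)-\psi(p')|\le\delta+K_\delta D(p\|p')\qquad\text{for all }p,p'.
\]
Apply this to the two posteriors of $S_i$. The expected divergences sum to
\[
\sum_iI(S_i;J|O,S^{i-1})=I(S^n;J|O)\le H(J).
\]
The last claim follows because $\delta$ is arbitrary.

\section{Proof of Lemma~\ref{lem:delete}}

Suppose that $u^{i-1}$ has been kept so far. Let $\nu_i:=\nu(\cdot|u^{i-1})$ and $\Lambda_i:=\max_a\nu_i(a)/P_U(a)$, with the maximum over the support of $P_U$. Read fresh symbols until one is kept, keeping a symbol $a$ with probability $\nu_i(a)/(\Lambda_iP_U(a))$. Each trial succeeds with probability $1/\Lambda_i$, and the kept symbol has law $\nu_i$. So the kept sequence has law $\nu$.

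The expected number of symbols discarded at step $i$ is $\Lambda_i-1\le\|\nu_i-P_U\|/p$. By Pinsker's inequality, Jensen's inequality and the chain rule,
\[
\sum_{i=1}^n\E\|\nu_i-P_U\|\le\sqrt{\frac n2\sum_{i=1}^n\E D(\nu_i\|P_U)}=\sqrt{\frac n2D(\nu\|P_U^n)}.
\]

\section{Proof of Lemma~\ref{lem:coalition}}

(a) Restrict each coordinate to the support of $\mu_i$. The \emph{influence} of coordinate $i$ on a set $\mathcal D$ is the probability, over the other coordinates, that the indicator of $\mathcal D$ is not constant in coordinate $i$. The theorem of Bourgain, Kahn, Kalai, Katznelson and Linial \cite{BKKKL} states that, in any product of $k$ probability spaces, some coordinate has influence at least
\[
c_0\min\{\mu(\mathcal D),1-\mu(\mathcal D)\}\frac{\log k}{k}.
\]

Start with $\I=\emptyset$. As long as $\eta\le\mu(\A^{\I})<1-\eta$, choose a coordinate $i$ whose influence on $\A^{\I}$ is at least $c_0\eta(\log k)/k$. We have $i\notin\I$, since $\A^{\I}$ does not depend on the coordinates in $\I$. The set $\A^{\I\cup\{i\}}$ is the union of all lines in direction $i$ that meet $\A^{\I}$. Each line on which the indicator is not constant gains conditional probability at least $p$. So adding $i$ to $\I$ increases the measure by at least $c_0p\eta(\log k)/k$. The total increase is at most one, which bounds the number of steps.

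(b) Fix values of the coordinates outside $\I$ for which $\A^{\I}$ occurs. Some completion on $\I$ lies in $\A$ and has conditional $\mu'$-probability at least $q^{|\I|}$. Hence $\mu'(\A)\ge q^{|\I|}\mu'(\A^{\I})$.

\section{Proof of Lemma~\ref{lem:header}}

In both parts the header is sent over additional channel uses, with output $B'$. Given $J$, this output is independent of all the other variables. Hence
\[
\Phi(S^n|V^n,B^m,B')\ge\Phi(S^n|V^n,B^m,B',J)=\Phi(S^n|V^n,B^m,J),
\]
and the leakages do not increase.

(a) Take $x_0,x_1,b^*$ from \eqref{eq:zero}, and put $\gamma:=\Gamma(b^*|x_1)$. Send a bit as the pair $(x_0,x_1)$ or $(x_1,x_0)$. If $b^*$ appears, its position identifies the bit with certainty; otherwise declare an erasure. This is a binary erasure channel of capacity $\gamma$.

Write $J$ as $k$ bits, with $k\to\infty$ and $k=o(n)$. A uniformly random $k\times\lceil2k/\gamma\rceil$ binary matrix has rank $k$ on its unerased columns with probability tending to one, so some fixed matrix has this property. Use it as a generator matrix. If the unerased columns have rank $k$, the detector recovers $J$ exactly and runs the assisted test. Otherwise it rejects. This takes $o(n)$ channel uses, increases $\alpha_n$ by $o(1)$, and does not increase $\beta_n$.

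(b) Let $\A_n$ be the assisted acceptance region, and let
\[
\sigma(j,b^m,z^n):=P_{Y|Z}^n\big(\{y^n:(j,b^m,y^n,z^n)\in\A_n\}\,\big|\,z^n\big).
\]
The triple $(J,B^m,Z^n)$ has the same law under both hypotheses, and $\beta_n=\E\,\sigma(J,B^m,Z^n)$. Remove from $\A_n$ all points with $\sigma>n\beta_n$. By Markov's inequality, $\alpha_n$ increases by at most $1/n$.

Fix $\delta>0$. Send $J$ with a channel code of length $\lceil n(R/C+\delta)\rceil$ and vanishing maximal error probability, and apply the reduced region to the decoded header $\hat J$. The type I error probability increases by $o(1)$. Under $H_1$, the sequence $Y^n$ is independent of $(\hat J,B^m)$ given $Z^n$. Every section of the reduced region has $P_{Y|Z}^n$-probability at most $n\beta_n$, whether or not $\hat J=J$. So the type II error probability is at most $n\beta_n$. Let $\delta\downarrow0$ and use the closure property.

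\section{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

By Lemma~\ref{lem:header}, it suffices in each direction to construct assisted codes whose headers have sublinear length.

\subsection{The Inclusion $\supseteq$}

Take codes for a point of $\Reg(0)$. With probability $\epsilon$, independently of the source, the observer sends a fixed input and the detector rejects. Otherwise the given code is used. A one-bit header indicates the choice. The type I error probability is at most $\epsilon+\alpha_n$, the type II error probability is at most $\beta_n$, and the leakages equal $(1-\epsilon)L_{j,n}$.

\subsection{The Inclusion $\subseteq$}

Let $(\tau,\kappa,\ell_0,\ell_1)\in\Reg(\epsilon)$. We show that $\big(\tau,\kappa,\frac{\ell_0}{1-\epsilon},\frac{\ell_1}{1-\epsilon}\big)\in\Reg(0)$.

Suppose first that $P_{UV}(u_0,v_0)>0=Q_{UV}(u_0,v_0)$ for some $(u_0,v_0)$. Let the header consist of the first $\lceil\sqrt n\rceil$ symbols of $U^n$, send nothing else, and accept if $(u_0,v_0)$ occurs among these positions. Then $\alpha_n\to0$ and $\beta_n=0$, and the leakages are $o(n)$ by Lemma~\ref{lem:side}. Hence $\Reg(0)=[0,\infty)^4$.

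From now on, assume that $P_{UV}\ll Q_{UV}$. Let $p>0$ be a lower bound on the positive entries of $P_U$, $P_{V|U}$, $Q_{V|U}$ and $\Gamma$. For each large $N$, we construct an assisted code of length $N$ from the given code $(f_n,\A_n)$ of length
\[
n:=N-r,\qquad r:=\lceil N^{3/4}\rceil.
\]
Below, $u$ and $x$ denote sequences of lengths $n$ and $m=m_n=O(n)$.

\smallskip\noindent\textbf{Good pairs:}
For $u$ with $P_U^n(u)>0$, the conditional laws of $(V^n,B^m)$ given $(u,x)$ under the two hypotheses are the product distributions
\[
\mu_{u,x}:=P_{V|U}^n(\cdot|u)\times\Gamma^m(\cdot|x),\qquad
\mu'_{u,x}:=Q_{V|U}^n(\cdot|u)\times\Gamma^m(\cdot|x).
\]
Put $\eta:=(\log n)^{-1/2}$. Let $\G$ be the set of such pairs $(u,x)$ with $\mu_{u,x}(\A_n)\ge\eta$, and let $\pi_n$ be its probability under $H_0$. Since $1-\alpha_n\le\pi_n+\eta$,
\begin{equation}\label{eq:pi}
\liminf_n\pi_n\ge1-\epsilon.
\end{equation}
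Let
\begin{equation}\label{eq:nu}
\nu(u,x):=\pi_n^{-1}P_U^n(u)f_n(x|u)\,\ind\{(u,x)\in\G\}.
\end{equation}
Its first marginal $\nu_U$ satisfies $D(\nu_U\|P_U^n)\le\log(1/\pi_n)=O(1)$.

For each $(u,x)\in\G$, Lemma~\ref{lem:coalition} provides a set $\I=\I(u,x)\subseteq[n+m]$ of size at most $t=O(n/\sqrt{\log n})$, with $t$ independent of $(u,x)$, such that
\begin{equation}\label{eq:both}
\mu_{u,x}(\A_n^{\I})\ge1-\eta,\qquad
\mu'_{u,x}(\A_n^{\I})\le p^{-t}\mu'_{u,x}(\A_n).
\end{equation}
Here $\A_n^{\I}$ is formed with the supports of the factors of $\mu_{u,x}$, and the second inequality uses $P_{UV}\ll Q_{UV}$. The set $\A_n^{\I}$ is determined by $\I$ and by the entries of $(u,x)$ indexed by $\I$.

\smallskip\noindent\textbf{Encoding:}
The observer \emph{aborts} if $U^N$ contains a letter outside the support of $P_U$, or if its type differs from $P_U$ by more than $N^{-1/4}$ in total variation. Otherwise it applies the rule of Lemma~\ref{lem:delete} with target $\nu_U$, and aborts if fewer than $n$ of the $N$ symbols are kept. Let $\F$ be the event that it aborts. On $\F$ it sends the header $J=0$ and a fixed channel input.

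Outside $\F$, let $\tilde U^n:=(U_{T_1},\dots,U_{T_n})$, and define $\tilde S^n$ and $\tilde V^n$ with the same indices. The observer draws $\tilde X^m\sim\nu(\cdot|\tilde U^n)$ and sends it over the channel, whose output we call $\tilde B^m$. The header lists $\{T_1,\dots,T_n\}$, the set $\I=\I(\tilde U^n,\tilde X^m)$, and the entries of $(\tilde U^n,\tilde X^m)$ indexed by $\I$. Since $r$ and $t$ are $o(N)$, the number of headers is at most
\[
1+\binom Nr\,(|\mathcal U|+|\mathcal X|)^t\sum_{i\le t}\binom{n+m}{i}=e^{o(N)}.
\]

\smallskip\noindent\textbf{Decoding:}
The detector accepts if and only if $J\ne0$ and $(\tilde V^n,\tilde B^m)\in\A_n^{\I}$.

\smallskip\noindent\textbf{Induced distributions:}
Consider a hypothesis under which $U\sim P_U$. This is $H_0$, and also $H_1$ if $Q_U=P_U$. For the analysis, extend the source to an infinite sequence and run the rule until $n$ symbols are kept, even on $\F$. This defines the variables with tildes on the whole probability space, and $(\tilde U^n,\tilde X^m)\sim\nu$.

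Given the whole $U$-sequence and the encoder's randomness, the pairs $(S_i,V_i)$ are independent, each with its conditional law given $U_i$. Therefore
\begin{equation}\label{eq:law}
(\tilde S^n,\tilde U^n,\tilde V^n,\tilde X^m,\tilde B^m)\ \text{has the law of}\ (S^n,U^n,V^n,X^m,B^m)\ \text{in the given code, conditioned on }\G.
\end{equation}
Lemma~\ref{lem:delete} gives $\E[T_n-n]=O(\sqrt n)$, so $\Prob(T_n>N)=O(N^{-1/4})$. Together with Chebyshev's inequality for the type, this shows that $\Prob(\F)\to0$.

\smallskip\noindent\textbf{Type I error probability:}
By \eqref{eq:both} and \eqref{eq:law}, it is at most $\Prob_P(\F)+\eta$, which tends to zero.

\smallskip\noindent\textbf{Type II error probability:}
Here $Q_U$ is arbitrary. Under $H_1$, condition on $U^N$ and the encoder's randomness, outside $\F$. The pair $(\tilde V^n,\tilde B^m)$ then has law $\mu'_{\tilde U^n,\tilde X^m}$. Outside $\F$ we also have $P_U^N(U^N)>0$, and each of the $r$ unused symbols contributes a factor of at most $1/p$ to the likelihood ratio $Q_U^N/P_U^N$. By \eqref{eq:both} and \eqref{eq:nu}, the new type II error probability satisfies
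\begin{align*}
\beta'_N&\le p^{-t}\,\E_P\bigg[\ind_{\F^c}\,\frac{Q_U^N(U^N)}{P_U^N(U^N)}\,\mu'_{\tilde U^n,\tilde X^m}(\A_n)\bigg]\\
&\le p^{-t-r}\sum_{(u,x)\in\G}\nu(u,x)\,\frac{Q_U^n(u)}{P_U^n(u)}\,\mu'_{u,x}(\A_n)\\
&\le p^{-t-r}\pi_n^{-1}\beta_n=e^{o(N)}\beta_n.
\end{align*}
Since $n/N\to1$, the exponent $\kappa$ and the bandwidth ratio $\tau$ are preserved.

\smallskip\noindent\textbf{Privacy when $U\sim P_U$:}
Fix a hypothesis $H_j$ under which $U\sim P_U$. All quantities below are computed under it. Write
\[
\bar\psi:=\psi(S|V),\qquad\tilde\Phi:=\Phi(\tilde S^n|\tilde V^n,\tilde B^m).
\]

We first compare $\tilde\Phi$ with the privacy of the given code. In that code, let $G$ be the indicator of $(U^n,X^m)\in\G$, so that $\Prob(G=1)=\pi_n$. Then
\begin{align*}
n\bar\psi-L_{j,n}&=\Phi(S^n|V^n,B^m,G)+o(n)\\
&\le\pi_n\tilde\Phi+\sum_{i=1}^n\E\big[(1-G)\,\psi(P_{S_i|V^n,G,S^{i-1}})\big]+o(n)\\
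&=\pi_n\tilde\Phi+\E\Big[(1-G)\sum_{i=1}^n\psi(P_{S_i|V_i})\Big]+o(n)\\
&=\pi_n\tilde\Phi+(1-\pi_n)\,n\bar\psi+o(n).
\end{align*}
The first line is Lemma~\ref{lem:side}. The second uses \eqref{eq:law} on $\{G=1\}$, and drops $B^m$ by concavity on $\{G=0\}$. The third is Lemma~\ref{lem:side} with $O=V^n$, since $P_{S_i|V^n,S^{i-1}}=P_{S_i|V_i}$. The last holds because the inner sum has bounded i.i.d.\ terms with mean $\bar\psi$. Rearranging and using \eqref{eq:pi}, we obtain
\begin{equation}\label{eq:old}
n\bar\psi-\tilde\Phi\le L_{j,n}/\pi_n+o(n).
\end{equation}

Next we compare $\tilde\Phi$ with the privacy of the new code. Let $O$ be the new detector's observation, consisting of $V^N$, $J$ and the channel output. Let $J':=0$ on $\F$. Outside $\F$, let $J'$ consist of $J$ and the $r$ pairs $(S_k,V_k)$ with $k\in[N]\setminus\{T_1,\dots,T_n\}$. Then $H(J')=o(N)$.

The event $\F^c\cap\{T_i=k\}$ is determined by $O$, and also by $J'$. On this event $S_k=\tilde S_i$. Moreover, because the kept indices are increasing, $(O,S^{k-1})$ is on this event a function of $(\tilde V^n,\tilde B^m,J',\tilde S^{i-1})$. Using in turn $\psi\ge0$, concavity, $\psi\le\psi_{\max}$ and Lemma~\ref{lem:side}, we get
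\begin{align*}
\Phi(S^N|O)&\ge\sum_{i=1}^n\sum_{k=1}^N\E\big[\ind_{\F^c\cap\{T_i=k\}}\,\psi(P_{S_k|O,S^{k-1}})\big]\\
&\ge\sum_{i=1}^n\E\big[\ind_{\F^c}\,\psi(P_{\tilde S_i|\tilde V^n,\tilde B^m,J',\tilde S^{i-1}})\big]\\
&\ge\Phi(\tilde S^n|\tilde V^n,\tilde B^m,J')-n\psi_{\max}\Prob(\F)\\
&=\tilde\Phi-o(N).
\end{align*}
By \eqref{eq:old}, the new leakage $N\bar\psi-\Phi(S^N|O)$ is at most $L_{j,n}/\pi_n+o(N)$. By \eqref{eq:pi}, its rate is at most $\ell_j/(1-\epsilon)$.

\smallskip\noindent\textbf{Privacy under $H_1$ when $Q_U\ne P_U$:}
In this case $\Prob_Q(\F)\to1$. The header and the channel input are constant on $\F$, so their joint entropy is $o(N)$. Revealing both to the detector can only increase the leakage, and given the input, the channel output is independent of the sources and the header. By Lemma~\ref{lem:side}, the leakage under $H_1$ is $o(N)$. This completes the proof.

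\end{document}
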